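\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Cov}{Cov}

\title{Recovering the Sources of Superposed Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent Hawkes processes with a shared impact function merge into one Hawkes process when they are superposed, so the individual sources are lost.
We prove that this is essentially the only way to lose a source.
Consider stationary point processes whose intensities are arbitrary positive analytic functions of a finite window of history, together with their time reversals.
The law of an unlabeled superposition determines the number of sources and the law of each, with exactly two exceptions: Hawkes processes with a common impact function can be merged or split, and so can their time reversals.
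We assume no parametric model, no bound on the number of sources and no separation between them.
In regular parametric families, all sources can be learned from one unlabeled sequence of length $T$ at the rate $T^{-1/2}$.
We also determine exactly what a superposition reveals about connected multi-dimensional Hawkes processes with unbounded memory.
\end{abstract}

\section{Introduction}
Suppose that independent point processes $N^1,\dots,N^M$ are recorded only through their sum $N=\sum_m N^m$.
An electrode near several neurons produces such data, and so does an account shared by several users.
The problem of learning about the sources from $N$ goes back to \citet{cox1954}.
For Hawkes processes, \citet{xu2018} showed that sources with shared impact functions add up to a Hawkes process with those same impact functions.
They used this closure property to argue that pooling can help learning, and they left other point process models for future work.
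Closure also has a cost: it erases the number of sources and their individual exogenous intensities.
Any use of superposed data therefore depends on two questions.
\emph{What can be learned about the sources from their superposition?}
\emph{Which processes can merge without leaving a trace?}

We answer both questions for a nonparametric class of finite-memory processes.
It contains nonlinear Hawkes processes and smooth neural intensity models with a sliding window.
Theorem~\ref{thm:main} shows that the superposition determines every source, up to the merging found by \citet{xu2018} and its mirror image in time.
Nothing in the assumptions singles out the Hawkes model.
It emerges as the exceptional case, much as the Gaussian law does in independent component analysis \citep{comon1994}.
We then show that the mirror image gives no new exception among nonlinear Hawkes processes, and that discarding the labels does not change the parametric rate of learning.
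Finally, we prove a converse of the closure property in its original multi-dimensional setting.

\section{Related work}
\subsection{Superposed point processes}
The classical theory concerns renewal sources.
\citet{cox1954} and \citet{ambartzumian1965} studied inverse problems for pooled renewal processes.
\citet{samuels1974} proved that two ordinary renewal processes have a renewal superposition only in the Poisson case.
For Markov point processes in the sense of \citet{ripley1977}, \citet{lieshout1999} showed that superposition preserves the interaction structure at low orders, and \citet{chin1999} found a larger class that is closed under superposition.
These two results describe the sum, whereas ours recovers its terms.
Methods that classify superposed points \citep{walsh2005,redenbach2015} start from specified component models.
The closest analogue of our theorem is the discrete-time result of \citet{seroussi2012}, who characterize the ambiguities of interleaved finite-memory sequences.
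Their sources use disjoint alphabets, while the events in our main theorem carry nothing but time stamps.

We borrow Ursell functions, the Mayer expansion and its factorization at a cut point from statistical mechanics \citep{ruelle1969}.
The minimal-relation argument in Lemma~\ref{lem:indep} follows the usual proof of Dedekind's lemma on the independence of characters.

\subsection{Hawkes processes}
The linear model is due to \citet{hawkes1971}, and its branching structure to \citet{hawkes1974}.
Nonlinear and neural versions appear in \citet{bremaud1996} and \citet{mei2017}.
The regeneration at long silences that we use was developed for compactly supported impact functions by \citet{costa2020}.
\citet{sulem2024} use it to study identifiability and estimation of a fully observed nonlinear Hawkes process.
\citet{cordi2018} examine how weakly Hawkes data reveal the direction of time.
The closest identifiability result for a superposition is that of \citet{bonnet2024}, who treat one Hawkes process plus Poisson noise.
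For a one-dimensional exponential impact function, they show that the spectrum does not identify the parameters but the law does.
We allow any number of sources and do not specify their form.

\section{Superposed Finite-Memory Processes}
\subsection{Describing a source by its Ursell function}
Consider a stationary simple point process on $\mathbb{R}$ with conditional intensity
\begin{equation}\label{eq:model}
\lambda(t)=g_n(t-t_1,\dots,t-t_n),
\end{equation}
where $t_1<\dots<t_n$ are its events in $[t-\tau,t)$ and $\tau>0$ is its \emph{memory}.
Here $g_0=\mu>0$, and each $g_n$ is positive and real analytic near the closed simplex $\{\tau\ge s_1\ge\dots\ge s_n\ge0\}$.
No relation between different $g_n$ is required, so the intensity may jump when an event enters or leaves the window.

A \emph{source} is such a process or its time reversal.
Reversals also have finite memory, since the independence of past and future given a window of length $\tau$ is a symmetric property.
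Different sources may have different, unknown memories.
By a \emph{Hawkes process} $HP(\mu,\phi)$ we always mean the linear model $\lambda(t)=\mu+\sum_{t_i<t}\phi(t-t_i)$, including the Poisson case $\phi=0$.

A \emph{configuration} is a finite set $x=\{t_1<\dots<t_n\}$, and $\diam x=t_n-t_1$.
Let $\Delta_n$ be the set of $n$-point configurations of diameter less than $\tau$.
Let $\lambda(t|x)$ be the intensity (\ref{eq:model}) computed from the events in $x$.
The \emph{weight} of $x$ is
\begin{equation}\label{eq:weight}
j(x)=\prod_{t\in x}\lambda(t|x)\;\exp\Bigl(-\int_{\mathbb{R}}\bigl(\lambda(t|x)-\mu\bigr)dt\Bigr),\qquad j(\emptyset)=1 .
\end{equation}
The reversed source is given the weight $j(-x)$ and the same $\mu$.
Weights are positive and shift invariant. We write $w=j(\{0\})$.

\begin{lemma}\label{lem:basic}
Every source has the following properties.
\begin{enumerate}
\item[(a)] Let $x$ lie in a bounded interval $I$, further than $\tau$ from both ends. Then $j(x)$ is the density of observing exactly $x$ in $I$, divided by the probability of observing nothing in $I$.
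\item[(b)] We have $j(x)=w^{|x|}\prod_{b\subseteq x,\,|b|\ge2}(1+v(b))$, where $v$ is shift invariant, is analytic on each $\Delta_n$, and vanishes when $\diam b>\tau$.
\item[(c)] Cutting the source at all gaps longer than $\tau$ produces independent clusters and gaps. A gap has law $\tau+\mathrm{Exp}(\mu)$. A cluster, shifted to start at $0$, has density $\mu^{-1}j(x)e^{-\mu(\diam x+\tau)}$ on the configurations with no gap longer than $\tau$.
\item[(d)] Let $Z_L=\sum_{n\ge0}\int_{0<t_1<\dots<t_n<L}j$. Then $\mu=\limsup_{L\to\infty}L^{-1}\log Z_L$. Hence $j$ determines the law of the source.
\end{enumerate}
\end{lemma}
\begin{proof}
All four statements are preserved by reflection, so assume (\ref{eq:model}).
Given any past, a silence of length $\tau$ has positive probability. Let $p_0>0$ be its unconditional probability.
After such a silence the process restarts from the empty history.
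By the likelihood formula \citep{daley}, the restarted process has density $e^{-\mu T}j(x)$ on $[0,T]$ at any $x\subset[0,T-\tau]$. This gives (a).

For (b), define $\log(1+v(b))=\sum_{a\subseteq b}(-1)^{|b\setminus a|}\log j(a)$ and use M\"obius inversion.
Now $\log j$ is a sum and an integral of terms that each depend on one window $[t-\tau,t]$.
If $\diam b>\tau$, every such window misses a point of $b$, so the alternating sum vanishes.
On $\Delta_n$, splitting the integral in (\ref{eq:weight}) at $t_1<\dots<t_n<t_1+\tau<\dots<t_n+\tau$ shows that $j$ is analytic.

For (c), the event that there is no gap longer than $\tau$ is shift invariant, so it agrees almost surely with an event of the past.
Since a silence has positive probability given the past, this event is null.
By recurrence, long gaps occur arbitrarily early and arbitrarily late.
The restart property now gives the independence and the stated laws.

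For (d), the probability of no event in $[-\tau,0]\cup[L,L+\tau]$ is $p_0e^{-\mu(L+\tau)}Z_L$.
It is at most $1$, and by the mean ergodic theorem its averages over $L$ have a limit of at least $p_0^2$.
This gives the formula for $\mu$, so $j$ determines the laws in (c).
By Palm inversion, a stationary regenerative process has cycles of finite mean length and is determined by their law.
\end{proof}

To turn superposition into addition, give each point $t$ a commuting variable $z_t$ with $z_t^2=0$, and put $z^b=\prod_{t\in b}z_t$.
The \emph{Ursell function} $u$ is defined by
\begin{equation}\label{eq:ursell}
J_x=\sum_{b\subseteq x}j(b)z^b,\qquad \log J_x=\sum_{\emptyset\ne b\subseteq x}u(b)z^b .
\end{equation}
The series for the logarithm terminates.
Equivalently, $j(x)$ is the sum of $\prod_{b\in\pi}u(b)$ over all partitions $\pi$ of $x$, so $u$ and $j$ determine each other.
Expanding the product in Lemma~\ref{lem:basic}(b) and grouping by connected components gives the Mayer expansion
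\begin{equation}\label{eq:mayer}
u(x)=w^{|x|}\sum_{G}\prod_{b\in G}v(b).
\end{equation}
Here $G$ runs over the connected hypergraphs with vertex set $x$ and edges of size at least two.

The ratio in Lemma~\ref{lem:basic}(a) also defines a weight for a superposition, with $\tau$ the longest memory.
Summing over the labels of the events gives $J_x=\prod_mJ_{m,x}$. Therefore
\begin{equation}\label{eq:add}
\text{the law of }\textstyle\sum_mN^m\text{ determines }\sum_m u_m .
\end{equation}
At first this holds almost everywhere.
Call a configuration \emph{generic} if no distance between its points equals the memory of a non-Poisson source under discussion.
Weights are continuous at generic configurations, so (\ref{eq:add}) holds at all of them.
In the rest of this section, all configurations are generic.

Hawkes processes can be recognized from their weights.
Let $f(t)=v(\{0,t\})$ for $t>0$. For $s\notin y$, define $P_s$, $F_s$ and $R_s$ by
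\begin{equation}\label{eq:P}
P_s(y)=\frac{j(y\cup\{s\})}{w\,j(y)}=1+F_s(y)+R_s(y),\qquad F_s(y)=\sum_{r\in y}f(|r-s|).
\end{equation}
All three depend only on the points of $y$ within $\tau$ of $s$, and $R_s(y)=0$ when $|y|\le1$.
Call the source \emph{forward additive} if $R_s(y)=0$ whenever $s>\max y$, and \emph{backward additive} if $R_s(y)=0$ whenever $s<\min y$.

\begin{lemma}\label{lem:hawkes}
A source is forward additive if and only if it is a Hawkes process. In that case it is $HP(\mu,\mu f)$, and
\begin{equation}\label{eq:mass}
\mu=\sum_{n\ge1}\int_{0=t_1<\dots<t_n}u .
\end{equation}
A source is backward additive if and only if it is a reversed Hawkes process.
\end{lemma}
\begin{proof}
Forward additivity says that
\begin{equation}\label{eq:forward}
j(x)=w^n\prod_{i=1}^n\Bigl(1+\sum_{l<i}f(t_i-t_l)\Bigr).
\end{equation}
By (\ref{eq:weight}), $HP(\mu,\phi)$ has this form with $f=\phi/\mu$ and $w=\mu e^{-\int\phi}$.

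Conversely, assume (\ref{eq:forward}).
Then $f\ge0$, since many events near a lag where $f<0$ would make $P_s$ negative.
In the expansion of (\ref{eq:forward}), each event chooses an earlier parent or none.
So $j$ is a sum over forests, and $u\ge0$ is the corresponding sum over trees.
Let $\sigma$ be the right side of (\ref{eq:mass}). The exponential formula gives
\[
\log Z_L=\sum_{n\ge1}\int_{0=t_1<\dots<t_n}(L-t_n)_+\,u .
\]
Hence $\sigma=\mu$ by monotone convergence and Lemma~\ref{lem:basic}(d).
Deleting the root of a tree leaves a set of trees, each attached by a factor $f$, so $\sigma=w\exp(\sigma\int f)$.
Thus $j$ is the weight of the intensity $\mu+\sum_i\mu f(t-t_i)$.
Started from the empty history, this intensity generates the cluster and gap laws of Lemma~\ref{lem:basic}(c).
The source therefore has this intensity after every long silence, and so at all times.
The last statement follows by reflection.
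\end{proof}

\subsection{Recovery from superposition}
By Theorem~3.1 of \citet{xu2018}, the superposition of independent $HP(\mu,\phi)$ and $HP(\mu',\phi)$ is $HP(\mu+\mu',\phi)$.
Their time reversals merge in the same way.
Call two sources \emph{mergeable} if they form a pair of either kind.
A finite collection of sources, possibly with repetitions, is \emph{reduced} if it has no mergeable pair.
Every collection can be reduced without changing its superposition.

\begin{theorem}\label{thm:main}
Let $\{N^m\}_{m=1}^M$ and $\{\widetilde N^m\}_{m=1}^{\widetilde M}$ be reduced collections of independent sources.
If $\sum_mN^m$ and $\sum_m\widetilde N^m$ have the same law, then $M=\widetilde M$ and, after reordering, $N^m$ and $\widetilde N^m$ have the same law for every $m$.
\end{theorem}
\begin{proof}
We use two facts, proved next.
Pairwise non-proportional Ursell functions are linearly independent (Lemma~\ref{lem:indep}).
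Sources with proportional but unequal Ursell functions are mergeable (Lemma~\ref{lem:rigid}).

By (\ref{eq:add}), $\sum_mu_m=\sum_m\tilde u_m$.
Group the sources of both collections into classes with proportional Ursell functions.
By Lemma~\ref{lem:indep}, the equality holds within each class.

Suppose that a class contains two different functions.
Then every member differs from some other member, so by Lemma~\ref{lem:rigid} it is a Hawkes process or a reversed one.
Any two members are then mergeable, whether or not their functions are equal.
So each collection has at most one member in the class, and the equality forces the two functions to coincide. This is a contradiction.

Each class thus contains one function, and the equality says that it occurs equally often in both collections.
By Lemma~\ref{lem:basic}(d), equal Ursell functions give equal laws.
\end{proof}

The idea of the first lemma is to join two arbitrary configurations by a few events placed at the edge of the memory.
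This makes every Ursell function multiplicative.

\begin{lemma}\label{lem:indep}
Pairwise non-proportional Ursell functions $u_1,\dots,u_K$ of sources are linearly independent.
\end{lemma}
\begin{proof}
Otherwise, pass to a minimal dependent subfamily, again denoted $u_1,\dots,u_K$.
Its linear relations are the multiples of one vector $(c_m)$ with no zero entry, and $K\ge2$ because $u_m(\{0\})>0$.
Poisson sources have proportional Ursell functions, so some source is not Poisson.
Let source $1$ have the longest memory $\tau$ among the non-Poisson sources.
Then every $v_m$ vanishes on sets of diameter greater than $\tau$.

\emph{Step 1: a connector.}
Fix $0<\eta<\tau/2$.
Let $k\ge2$ be the least size for which $v_1\not\equiv0$. It exists, since $v_1\equiv0$ would make source $1$ Poisson.
Consider $h=\{0\}\cup b\cup\{r\}$, where $|b|=k-1$ and
\[
\tau-\eta<t<\tau,\qquad \tau-\eta<r-t<\tau\qquad\text{for all }t\in b .
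\]
These configurations form a nonempty open set, and $r>\tau$ on it.
By analyticity, $v_1\ne0$ on a dense open subset of $\Delta_k$.
So we can choose a generic $h$ with $v_1(\{0\}\cup b)\ne0$ and $v_1(b\cup\{r\})\ne0$.
Every other subset of $h$ has fewer than $k$ points or contains both $0$ and $r$. By (\ref{eq:mayer}),
\[
u_1(h)=w_1^{k+1}\,v_1(\{0\}\cup b)\,v_1(b\cup\{r\})\ne0 .
\]

\emph{Step 2: factorization.}
Let $S_\eta$ consist of the single points and the configurations whose first and last gaps exceed $\eta$.
For $x,y\in S_\eta$, shift $x$ to end at $0$, shift $y$ to start at $r$, and put $x\circ y=x\cup h\cup y$. Then $x\circ y\in S_\eta$.
In $x\circ y$, the points before $0$ are further than $\tau$ from the points after $0$, and the same holds at $r$.
So every edge with $v_m\ne0$ lies in $x$, in $h$ or in $y$.
A hypergraph of such edges is connected exactly when its three parts are. By (\ref{eq:mayer}),
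\begin{equation}\label{eq:factor}
u_m(x\circ y)=\kappa_m\,u_m(x)\,u_m(y),\qquad \kappa_m=u_m(h)/w_m^2,\qquad\kappa_1\ne0 .
\end{equation}

\emph{Step 3: minimality.}
The space of linear relations among the $u_m$ that hold on $S_\eta$ shrinks as $\eta\downarrow0$, and every nonempty configuration lies in some $S_\eta$.
The dimension is finite, so we can fix $\eta$ such that every relation on $S_\eta$ holds everywhere.
Evaluating $\sum_mc_mu_m=0$ at $x\circ y$ shows that $(c_m\kappa_mu_m(x))_m$ is a relation for each $x\in S_\eta$.
It must be a multiple of $(c_m)$.
Hence $\kappa_1u_1=\kappa_2u_2$ on $S_\eta$, and therefore everywhere.
As $\kappa_1\ne0$, the functions $u_1$ and $u_2$ are proportional, a contradiction.
\end{proof}

The second lemma is where Hawkes processes appear.
It compares two events that are too far apart to interact directly, although both interact with the events between them.

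\begin{lemma}\label{lem:rigid}
If two sources satisfy $\tilde u=cu$ with $c\ne1$, then they are mergeable.
\end{lemma}
\begin{proof}
Since $u(\{0\})=w$ and $u(\{0,t\})=w^2f(t)$, we have $\tilde w=cw$, $c>0$ and $\tilde f=f/c$.
If one source is Poisson, so is the other and we are done.
Otherwise, exchange the sources if necessary so that $\tau\ge\tilde\tau$.

\emph{Step 1: scaling of the remainders.}
Fix a configuration $y$. For functions $G,H$ on its subsets, put
\[
E[G]=J_y^{-1}\sum_{b\subseteq y}j(b)G(b)z^b,\qquad \Cov(G,H)=E[GH]-E[G]E[H].
\]
Define $\widetilde E$ and $\widetilde{\Cov}$ from $\tilde j$ in the same way.
Let $s,t\notin y$ with $|t-s|>\tau$.
Then $j(b\cup\{s,t\})=w^2j(b)P_s(b)P_t(b)$ for $b\subseteq y$, which gives
\[
\log J_{y\cup\{s,t\}}=\log J_y+wz_sE[P_s]+wz_tE[P_t]+w^2z_sz_t\Cov(P_s,P_t).
\]
The second source satisfies the same formula. Comparing coefficients in $\log\tilde J=c\log J$ yields
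\begin{equation}\label{eq:scaleP}
\widetilde E[\tilde P_s]=E[P_s],\qquad c\,\widetilde{\Cov}(\tilde P_s,\tilde P_t)=\Cov(P_s,P_t).
\end{equation}
Let $\partial_s$ be the linear map $z^b\mapsto F_s(b)z^b$.
It is a derivation, because $F_s$ is additive over disjoint sets. Hence
\[
E[F_s]=\partial_s\log J_y,\qquad \Cov(F_s,G)=\partial_sE[G].
\]
For the second source, $\tilde\partial_s=\partial_s/c$.
So $\widetilde E[\tilde F_s]=E[F_s]$, and subtracting this from (\ref{eq:scaleP}) gives the first identity below.
It follows that each of $\Cov(F_s,F_t)$, $\Cov(F_s,R_t)$ and $\Cov(R_s,F_t)$ is $c$ times its counterpart for the second source.
Subtracting these from (\ref{eq:scaleP}) gives the second identity:
\begin{equation}\label{eq:scaleR}
\widetilde E[\tilde R_s]=E[R_s],\qquad c\,\widetilde{\Cov}(\tilde R_s,\tilde R_t)=\Cov(R_s,R_t).
\end{equation}
The first identity does not involve $t$, so it holds for every $s\notin y$.

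\emph{Step 2: minimal configurations.}
Suppose that $R_s$ vanishes on all proper subsets of $y$.
Since $z_rz^y=0$ for $r\in y$, we have $E[R_s]=j(y)R_s(y)z^y$.
Multiply the first identity in (\ref{eq:scaleR}) by $\tilde J_y$.
We find that $\tilde R_s$ also vanishes on the proper subsets of $y$, and that
\begin{equation}\label{eq:one}
\tilde j(y)\tilde R_s(y)=j(y)R_s(y).
\end{equation}
As $E[R_t]$ has no constant term, $\Cov(R_s,R_t)=j(y)R_s(y)R_t(y)z^y$, and likewise for the second source.
If in addition $R_s(y)\ne0$, then (\ref{eq:scaleR}) and (\ref{eq:one}) give
\begin{equation}\label{eq:two}
c\,\tilde R_t(y)=R_t(y)\qquad\text{whenever }|t-s|>\tau .
\end{equation}

\emph{Step 3: one direction is additive.}
Suppose that the first source is neither backward nor forward additive.
Let $p\ge2$ be the least size of a set $y$ with $R_s(y)\ne0$ for some $s<\min y$.
Let $q\ge2$ be the least size of a set $y$ with $R_t(y)\ne0$ for some $t>\max y$.
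Reflecting both sources if necessary, assume $p\ge q$.
A set of least size lies within $\tau$ of the added point.
So, by analyticity, these two remainders are nonzero on dense open subsets of $\Delta_{p+1}$ and $\Delta_{q+1}$.

Consider the nonempty open set of points
\[
s=y_0<y_1<\dots<y_p<s+\tau,\qquad y_{p-q}+\tau<t<y_{p-q+1}+\tau .
\]
Put $y=\{y_1,\dots,y_p\}$, and let $y'$ consist of its last $q$ points.
Then $t-s>\tau$, and $y'$ is exactly the part of $y$ within $\tau$ of $t$.
Choose the points to be generic, with $R_s(y)\ne0$ and $R_t(y')\ne0$.
Equation (\ref{eq:two}) gives $c\tilde R_t(y')=R_t(y')$.
Equation (\ref{eq:one}), applied to $t$ and $y'$, gives $\tilde j(y')\tilde R_t(y')=j(y')R_t(y')$. Hence
\begin{equation}\label{eq:contra}
\tilde j(y')=c\,j(y').
\end{equation}

Now compute both weights by adding the points of $y'$ from left to right.
Each point has fewer than $q$ predecessors, so its remainder is zero for the first source and, by Step 2, for the second.
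Let $a_i$ be the value of $F$ for the $i$-th point and its predecessors. Then
\[
\frac{\tilde j(y')}{j(y')}=\prod_{i=1}^q\frac{c+a_i}{1+a_i},\qquad a_1=0 .
\]
The first factor is $c$.
All numerators and denominators are positive, so the other $q-1\ge1$ factors are all greater than $1$ if $c>1$ and all less than $1$ if $c<1$.
This contradicts (\ref{eq:contra}).

\emph{Step 4: the impact functions agree.}
After a reflection, we may assume that the first source is forward additive.
By (\ref{eq:one}), so is the second.
By Lemma~\ref{lem:hawkes}, both are Hawkes processes, $\tilde\mu=c\mu$, and $\tilde\mu\tilde f=\mu f$.
\end{proof}

Theorem~\ref{thm:main} also answers the second question of the introduction.
A superposition of two or more sources is again a source only if all of them are Hawkes processes with one impact function, or all are reversals of such processes.
Every other source can be counted from the pooled events, even when many identical copies of it are present.

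\subsection{The limits of the recovery}
The two exceptions are different.
For $a+b<\tau$, the product (\ref{eq:forward}) at $\{0,a,a+b\}$ differs from its mirror image by $w^3f(a+b)(f(a)-f(b))$.
For analytic $f$, this vanishes identically only if $f$ is constant on $(0,\tau)$.
Conversely, if $f$ is constant there, the two products agree for every $x$.
Indeed, their factors correspond to the upward and downward steps of $t\mapsto|x\cap[t-\tau,t)|$, and each level is crossed equally often in both directions.
So a Hawkes source is also a reversed Hawkes process exactly when its impact function is constant on the window, and it is then its own reversal.

Some restriction such as finite memory is unavoidable, because otherwise the pooled process would itself qualify as a single source.
Analyticity has a smaller role.
Theorem~\ref{thm:main} uses it only to know that the lowest-order nonzero interaction $v$ and the lowest-order nonzero forward and backward remainders are nonzero on dense sets.
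The theorem therefore holds, with the same proof, for continuous positive $g_n$ with this property.
For example, it suffices that $f$ and the two three-point remainders are nonzero on dense subsets of $(0,\tau)$ and $\Delta_3$.
Finally, the theorem recovers the laws of the sources. It does not recover the label of each event.

\section{Applications and Extensions}
\subsection{Nonlinear Hawkes sources}
Consider stationary processes with intensity
\begin{equation}\label{eq:nl}
\lambda(t)=\psi\Bigl(\sum_{t_i<t}\phi(t-t_i)\Bigr).
\end{equation}
Here $\phi$ is analytic on $[0,\tau]$ and zero afterwards.
The link $\psi$ is positive, analytic and Lipschitz on one of $\mathbb{R}$, $[0,\infty)$ or $(-\infty,0]$, which must contain the range of $\phi$.
Examples are softplus and sigmoid links with truncated exponential, Gaussian or shifted power-law impact functions of either sign.
The triple $(\psi,\phi,\tau)$ is unknown and may vary between sources.

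\begin{corollary}
The superposition of finitely many independent processes (\ref{eq:nl}) determines all of them, up to merging linear Hawkes processes with the same impact function.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main} and Section~3.3, it suffices to show that a backward additive process (\ref{eq:nl}) has constant $f$ on $(0,\tau)$.
We know that $f\ge0$, and we may assume $f\not\equiv0$.
Let $n$ events coalesce at $0$ and add an event at $t\in[0,\tau)$, with ties understood as limits.
Computing $P_t$ from (\ref{eq:weight}) and from the mirror image of (\ref{eq:forward}) gives
\[
\frac{\psi(n\phi(t))}{\psi(0)}\,e^{-B_n(t)}=\prod_{i=0}^{n-1}\Bigl(1+\frac{f(t)}{1+if(0)}\Bigr),
\]
where
\[
B_n(t)=\int_t^{t+\tau}\bigl[\psi(n\phi(r)+\phi(r-t))-\psi(n\phi(r))-\psi(\phi(r-t))+\psi(0)\bigr]dr .
\]
Since $\psi$ is Lipschitz, $B_n(t)$ is bounded in $n$ and the left side is $O(n)$.
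If $f(0)=0$, the right side would grow exponentially at any $t$ with $f(t)>0$.
So $f(0)>0$, and $\psi(n\phi(t))\asymp n^{f(t)/f(0)}$ for each $t$.
Taking $t=0$ shows that $\phi(0)\ne0$ and $\psi(n\phi(0))\asymp n$.
By the Lipschitz property, $\psi(a\phi(0))\asymp a$ as $a\to\infty$ through the reals.
For small $t$, $\phi(t)$ has the sign of $\phi(0)$, so $f(t)=f(0)$. By analyticity, $f$ is constant.
\end{proof}

\subsection{Learning from one unlabeled sequence}
Let $\{N_\theta\}_{\theta\in\Theta}$ be sources of the form (\ref{eq:model}) with a common memory $\tau$, where $\Theta$ is a compact subset of a Euclidean space.
Assume that $g_{n,\theta}$ and $\nabla_\theta g_{n,\theta}$ are jointly continuous, and that different parameters give different laws.
Call an interior point $\theta$ \emph{regular} if no derivative of $j_\theta$ in a nonzero direction vanishes identically.
This is the usual first-order condition for learning one source from labeled data.
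No further rank condition is needed when the labels are removed.

\begin{theorem}\label{thm:rate}
Let $\theta_1,\dots,\theta_M$ be distinct regular parameters whose sources are not Poisson and form a reduced collection.
From their superposition on $[0,T]$, with $M$ unknown, one can construct estimators such that $\mathbb{P}(\widehat M=M)\to1$ and, after reordering, $\max_m\|\hat\theta_m-\theta_m\|=O_{\mathbb{P}}(T^{-1/2})$.
\end{theorem}
\begin{proof}
After a pooled silence of length $\tau$ all sources restart, so the proof of Lemma~\ref{lem:basic}(c) applies to the superposition.
Its cycles, each a cluster $x$ followed by a gap $\tau+r$, are i.i.d.\ with finite mean length.
Their density is $j(x)e^{-\mu(\diam x+\tau+r)}$, where $j$ is the pooled weight and $\mu=\sum_m\mu_m$.

Enumerate the bounded rational boxes $B_1,B_2,\dots$ in the spaces of cycles with a fixed number of events.
For a tuple $\bm\vartheta\in\Theta^K$, put $Q(\bm\vartheta)=(2^{-i}\mathbb{P}_{\bm\vartheta}(B_i))_i\in\ell^2$.
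This map is continuous, has $C^1$ coordinates and determines the pooled law.
Let $\widehat Q$ be its empirical version, based on the complete cycles after the first observed silence of length $\tau$.
The number of these cycles is at most $T/\tau$ and is asymptotically proportional to $T$.
Kolmogorov's maximal inequality thus gives $\|\widehat Q-Q(\bm\theta)\|=O_{\mathbb{P}}(T^{-1/2})$.

Let $\widehat M$ be the least $K$ with $\min_{\Theta^K}\|\widehat Q-Q\|\le T^{-1/4}$, or $1$ if there is none. Let $\hat{\bm\theta}$ be a minimizer on $\Theta^{\widehat M}$.
By Theorem~\ref{thm:main}, a tuple with the true pooled law has at least $M$ entries, and it is a permutation of $\bm\theta$ if it has exactly $M$.
Compactness then gives the consistency of $\widehat M$ and $\hat{\bm\theta}$.
When $\widehat M=M$, we have $\|Q(\hat{\bm\theta})-Q(\bm\theta)\|\le2\|\widehat Q-Q(\bm\theta)\|$.
It remains to show that the derivative of $Q$ at $\bm\theta$ is injective.
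Finitely many coordinates then have an injective derivative, and the rate follows.

Take a direction in the kernel, and denote derivatives along it by dots.
The derivative of the cycle density vanishes.
Varying $r$ gives $\dot\mu=0$, so the derivative of the pooled weight vanishes and $\sum_l\dot u_l=0$.
By Lemmas~\ref{lem:rigid} and~\ref{lem:indep}, the $u_l$ are linearly independent on $S_\eta$ for small $\eta$.
Fix $m$ and choose a connector with $\kappa_m\ne0$, as in Lemma~\ref{lem:indep}.
The factorization in (\ref{eq:factor}) holds at every parameter value.
Evaluating $\sum_l\dot u_l=0$ at $(x\circ x')\circ y$ therefore shows that
\[
\sum_l\kappa_l^2\,u_l(x)\,u_l(x')\,u_l(y)
\]
has zero derivative for all $x,x',y\in S_\eta$.
Choose a linear combination $\Lambda$ of evaluations on $S_\eta$ such that $\Lambda u_m=1$ and $\Lambda u_l=0$ for $l\ne m$.
Apply $\Lambda$ to the derivative in both $x$ and $x'$.
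Every term with $l\ne m$ has a factor $\Lambda u_l$ and vanishes.
What remains says that $\dot u_m=a_mu_m$ on $S_\eta$.
The constant is $a_m=\dot w_m/w_m$, whatever $\eta$ is, so this holds everywhere.
Now $\sum_ma_mu_m=0$ forces every $a_m=0$, and regularity shows that the direction is zero.
\end{proof}

The constant in this rate depends on the sources. We make no uniform claim as two of them approach each other.

\subsection{Multi-dimensional Hawkes processes with unbounded memory}
We finish with the model of \citet{xu2018}.
The process $HP(\bm\mu,\bm\Phi)$ has $D$ event types, starts from the empty history at time $0$, and has intensities
\[
\lambda_d(t)=\mu_d(t)+X_d(t),\qquad X_d(t)=\sum_{t_i<t}\phi_{dd_i}(t-t_i).
\]
We assume only that $\bm\mu$ and $\bm\Phi=[\phi_{dd'}]$ are continuous and nonnegative on $[0,\infty)$.
Call $\bm\Phi\ne0$ \emph{connected} if the graph with an arrow $d'\to d$ whenever $\phi_{dd'}\not\equiv0$ is strongly connected.
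Some such condition is needed, because groups of types that do not interact can be exchanged between sources.
The memory now has no edge, so we separate the sources with simultaneous events instead.

\begin{theorem}\label{thm:multi}
Let $\bm\Phi^1,\dots,\bm\Phi^K$ be distinct, each connected or zero.
The superpositions of independent $\{HP(\bm\mu^m,\bm\Phi^m)\}_{m=1}^K$ and of independent $\{HP(\bm\nu^m,\bm\Phi^m)\}_{m=1}^K$ have the same law if and only if $\bm\mu^m=\bm\nu^m$ for all $m$.
\end{theorem}
\begin{proof}
Only necessity needs proof.
For $x=\{(t_i,d_i)\}_{i=1}^n$ in $[0,T]$, take as weight the density of $x$ divided by the probability of no event.
The forest expansion in Lemma~\ref{lem:hawkes} shows that the Ursell function of one source is $\mu_{d_1}(t_1)C_T(x)$, where
\[
C_T(x)=\prod_{i\ge2}X_{d_i}(t_i)\;\exp\Bigl(-\sum_d\int_0^TX_d(t)dt\Bigr).
\]
Fix the first event $(t_1,d_1)$ and put $\gamma_m=\mu^m_{d_1}(t_1)-\nu^m_{d_1}(t_1)$. Equality of the laws gives
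\begin{equation}\label{eq:rel}
\sum_m\gamma_mC^m_T(x)=0 .
\end{equation}
By continuity this holds for all $t_1\le\dots\le t_n\le T$, with tied events acting in their listed order.
Suppose that $\gamma_1\ne0$ and that $\bm\Phi^1$ is connected.

We first construct $x$ and $T$ such that $C_T^1(x)>0$, the vector $\bm X^1(T)$ is positive, and $\bm X^m(T)\ne\bm X^1(T)$ for all $m\ne1$.
Choose finitely many lags $s_i>0$ and types $e_i$ with two properties.
The columns $\bm\Phi^1_{\cdot e_i}(s_i)$ add up to a positive vector, and each $\bm\Phi^m$ with $m\ne1$ differs from $\bm\Phi^1$ in one of these columns.
For large $T$, each $(T-s_i,e_i)$ can be reached from $(t_1,d_1)$ by a chain of events with positive impacts under $\bm\Phi^1$.
Indeed, $k$ turns around a cycle followed by a fixed path can take any duration in an interval $(a+k\alpha,a+k\beta)$ with $0<\alpha<\beta$, and these intervals cover a half-line.
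Let $x$ be the union of the chains, with the last event of chain $i$ repeated $k_i\ge1$ times.
Each $\bm X^m(T)-\bm X^1(T)$ is a nonconstant affine function of $(k_i)$, so some choice makes all of them nonzero.

Next, append at time $T$ first $n_1$ events of type $1$, then $n_2$ of type $2$, and so on. This multiplies $C_T^m(x)$ by
\[
\prod_{d=1}^D\bigl(Y_d^m;\phi^m_{dd}(0)\bigr)_{n_d},\qquad
Y_d^m=X_d^m(T)+\sum_{e<d}n_e\phi^m_{de}(0),
\]
where $(Y;a)_n=\prod_{i=0}^{n-1}(Y+ia)$.
If $Y=0$, this sequence vanishes for $n\ge1$.
If $Y>0$, it equals $Y^n$ when $a=0$ and has order $a^nn!\,n^{Y/a-1}$ when $a>0$.
Distinct pairs $(Y,a)$ with $Y>0$ thus have different orders of growth.
Letting $n_D\to\infty$, we conclude that (\ref{eq:rel}) remains true when restricted to those $m$ whose pair $(Y^m_D,\phi^m_{DD}(0))$ equals that of source $1$.

Say that a statement holds \emph{eventually} if it holds for all large $n_1$, then all large $n_2$ given $n_1$, and so on.
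A nonzero affine function is eventually nonzero.
So eventually the retained set of indices is fixed, and its members satisfy $X_D^m(T)=X_D^1(T)$.
Cancel their common factor, and repeat the argument with $n_{D-1},\dots,n_1$.
Only $m=1$ survives, so $\gamma_1C_T^1(x)=0$, a contradiction.

Hence $\gamma_m=0$ whenever $\bm\Phi^m$ is connected.
A one-event configuration gives $\sum_m\gamma_m=0$, which settles the index with $\bm\Phi^m=0$ if there is one.
\end{proof}

Zero exogenous intensities are allowed, so the theorem also compares collections with different lists of impact functions.
The superposition reveals exactly which impact functions are present and the total exogenous intensity attached to each.

\section{Conclusions and Future Work}
For positive analytic finite-memory processes, superposition can be undone, and Hawkes processes and their time reversals are the only exceptions.
The closure property that motivates pooling Hawkes sequences therefore characterizes the Hawkes model, up to the direction of time.
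Every other source in the class keeps its identity in the pooled stream.

Three questions remain open.
The first is whether Theorem~\ref{thm:main} holds for all continuous finite-memory intensities, and what becomes of it when intensities may vanish.
The second is its extension to nonlinear sources with several event types or unbounded memory.
The third is how the sample size must grow with the number of sources, and whether an efficient algorithm attains it.

\end{document}
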